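# Sharp Sequence Lengths for Identifying and Learning Persistent–Recurrent Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dual non-IID time series, one hidden environment governs a whole sequence while hidden mechanism states switch inside it. This hierarchy is known to be identifiable when every sequence is infinitely long and the environments translate a common set of state signatures. We show that the pooled law of short, unlinked fragments is enough, and we determine the exact length required. With $K_R$ states, length $K_R+1$ identifies any finite number of environments, and length $K_R$ does not. We give the exact length for non-additive signatures of every interaction depth, and show that infinite populations of translated environments require exactly $2K_R-1$. No stationarity or transition rank condition is used. The same thresholds govern estimation. In a Gaussian lattice model with $M$ environments, the number of fragments needed is infinite below length $K_R+1$, exponential in $M$ up to length $2K_R-2$, and of order $M\log M$ from length $2K_R-1$ onward.

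## 1 Introduction

Sequence collections often vary at two scales: an environment stays fixed within each sequence, and mechanism states recur within it. Theorem 1 of Anonymous (2027) identifies this hierarchy when the state signatures of environment $e$ form a translate $b_e+\mathcal W$ of one template. It lets every sequence grow without bound, so each sequence reveals its own law and environments never have to be unmixed. A short sequence shows only some of its states, and the same states may belong to several environments.

Our starting point is that a few signatures can certify an environment. The smallest signature in a finite population belongs to only one translate. Fragments that visit it determine that environment's chain, which can then be subtracted from the pooled law. Fragments that visit both ends of a translate certify it without any subtraction. The lengths of these two kinds of visit turn out to be the exact thresholds for identification and for efficient estimation.

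Identifiability results for switching models recover a single layer of regimes (Balsells-Rodas et al., 2024; 2026a; 2026b; Hulsman et al., 2026). Results for mixtures of chains use rank conditions (Gupta et al., 2016; Spaeh & Tsourakakis, 2023) or lengths that grow with the number of components (du Roy de Chaumaray et al., 2020). Appendix B compares these results and credits the tools we borrow. Our contributions are:

- We identify both cardinalities, the transition laws and the shared state indexing from fragments whose length does not depend on the number of environments. The length is optimal, and additivity is relaxed to an ordering condition (Theorem 1).
- We extend identification to arbitrary, possibly continuous, populations of environments, again at the optimal length (Theorem 2).
- We show that sample complexity falls from exponential to nearly linear at length $2K_R-1$, and that longer fragments do not improve its order (Theorem 3).

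## 2 Identifying the Hierarchy from Short Fragments

### 2.1 Problem Setup

**Fragments.** An environment $E\in[K_E]$ and a static context $S$ are drawn once, with $p_e=P(E=e)>0$. Given $(E,S)=(e,s)$, the states $R_t\in[K_R]$ form a Markov chain with a strictly positive initial law $\nu_e$ and an irreducible transition matrix $A^{(e)}$. Given the latent variables and the past observations,

$$X_t\sim\mu_{E,R_t,S}(\cdot\mid H_t),$$

where $H_t$ is a prescribed finite history. A *fragment of length $L$* is $(H_1,X_1,\dots,X_L)$. The initial history $H_1$ is empty for memoryless kernels, and otherwise may depend on the latent variables.

**Signatures.** Following Anonymous (2027), a fixed functional $\Gamma$ gives signatures $\Delta_{e,r}=\Gamma(\mu_{e,r,s})\in\mathbb R^d$ that do not depend on $s$. The *row* of environment $e$ is $\mathcal Q_e=\{\Delta_{e,r}:r\in[K_R]\}$. Rows may overlap. The *signature word* of a fragment is $Y_{1:L}$, where $Y_t=\Delta_{E,R_t}$.

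**Observation convention.** We observe one law: that of a fragment, pooled over $(E,S)$. We are not told which fragments come from the same sequence.

### 2.2 Signature Word Recovery

Models are compared within an admissible class that has the following property.

**Condition A (Identifiable signature words).** Admissible models with the same fragment law have the same law of $Y_{1:L}$. *Condition A⁺* asks that they also have the same law of the kernel word $(\mu_{E,R_t,S})_{t\le L}$.

**Independent path components.** Suppose all admissible fragment laws are finite mixtures of measures $\iota(dh_1)\prod_t\mu_t(dx_t\mid h_t)$ from one linearly independent family, each member of which determines its kernels. Equal mixtures then have equal weights (Yakowitz & Spragins, 1968), so Condition A⁺ holds. This is the path-component hypothesis of Anonymous (2027, Eqs. (28)–(29)), applied at our window length.

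**Additive noise.** Suppose $X_t=g(H_t)+Y_t+\xi_t$. Here $g$ is known, and the noise is i.i.d., independent of the latent variables, with a known and nowhere vanishing characteristic function. Deconvolving the residuals $X_t-g(H_t)$ gives Condition A for every $L$ and every population of environments.

### 2.3 Anchored Hierarchy Recovery

Let $\prec$ be the lexicographic order on $\mathbb R^d$.

**Assumption 1 (Ordered signatures).** The rows are distinct, and one numbering of the states satisfies $\Delta_{e,1}\prec\dots\prec\Delta_{e,K_R}$ for every $e$.

We always use this numbering. The *depth* of a model is the size of the set

$$J=\bigl\{\min\{r:\Delta_{e,r}\ne\Delta_{e',r}\}: e\ne e'\bigr\}$$

of positions at which two rows first differ. It is at most $K_R$.

**Examples.** Anonymous (2027) assumes *additive* signatures $\Delta_{e,r}=b_e+w_r$, with distinct $b_e$ and distinct $w_r$. Translations preserve $\prec$, so these satisfy Assumption 1 with depth at most one. More generally, ordered signatures of the form

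$$\Delta_{e,r}=w_r+\sum_{j=1}^q\varphi_j(r)\,b_{e,j}$$

have depth at most $q$, whatever the unknown scalar loadings $\varphi_j$. Indeed, each element of $J$ is the first nonzero position of a vector in $\operatorname{span}(\varphi_1,\dots,\varphi_q)$, and vectors with different first nonzero positions are independent.

Define

$$\ell(K,q)=\max_{1\le k\le q}k(K+1-k).$$

**Theorem 1 (Optimal length for hierarchy identification).** *Let $q\ge1$. Consider two admissible models with finitely many environments that satisfy Assumption 1 with depth at most $q$. Let the first have $K_R$ states; the cardinalities of the second are unrestricted. Suppose that Condition A holds, and their fragment laws agree, at some length*

$$L\ge\ell(K_R,q)+1.$$

*(a) The models have the same $(K_E,K_R)$. After one permutation of environments, they have the same $p_e$, $\nu_e$, $A^{(e)}$ and $\Delta_{e,r}$ for all $e,r$. In particular, the shared state indexing is identified.*

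*(b) Suppose also that Condition A⁺ holds and that, in both models, $S$ takes finitely many values and $s\mapsto\mu_{e,r,s}$ is injective for each $(e,r)$. Then the kernels and context probabilities agree, up to renaming the contexts that occur within each environment.*

*(c) For every $K_R\ge2$ and $q\ge1$, conclusion (a) can fail at $L=\ell(K_R,q)$, even for stationary chains with Gaussian emissions.*

*If every off-diagonal transition is positive in both models, $L\ge q+2$ suffices for (a) and (b).*

For additive signatures the optimal length is $K_R+1$, and three steps suffice when transitions are positive. With no restriction on depth, the optimal length is $\lfloor(K_R+1)^2/4\rfloor+1$.

*Proof sketch.* Some row contains a set of at most $q$ signatures that lies in no other row. A walk can visit this set and finish at any chosen state within $\ell(K_R,q)$ letters, and one more letter reveals the transitions out of that state. We subtract the recovered environment and repeat. Appendices C and E contain the full proof.

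**Comparison with the long-sequence theorem.** Theorem 1 of Anonymous (2027) uses the separate law of every sequence, whereas we use only their average. We also drop additivity, stationarity and invertibility of $A^{(e)}$. If the signature law of an individual sequence is available, its set of letters is that sequence's row, so the partition of sequences follows as well. Our lower bound for $q=1$ satisfies all the model assumptions of that theorem.

## 3 From Identification to Stable Recovery

Subtraction needs a first environment to start from, and it can amplify errors at each step. For additive signatures, both difficulties end at the same length.

### 3.1 Arbitrary Environment Populations

Fix the translation gauge by $0=w_1\prec\dots\prec w_{K_R}$, and index each environment by its shift $b$. Let $b$ have any Borel law $G$ on $\mathbb R^d$. The positive initial law $\nu_b$ and the irreducible matrix $A^{(b)}$ may be any measurable functions of $b$.

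**Theorem 2 (Optimal length for arbitrary populations).** *Consider two such models, the first with $K_R\ge2$ states. Suppose that Condition A holds, and their fragment laws agree, at some $L\ge2K_R-1$. Then they have the same $K_R$, the same template, the same $G$, and the same $(\nu_b,A^{(b)})$ for $G$-almost every $b$. For every $K_R\ge2$, this can fail at $L=2K_R-2$.*

*Proof sketch.* A word that contains $y$ and $y+w_{K_R}$ must have shift $y$. Such words determine the chain separately at almost every shift. See Appendices C.3 and E.

### 3.2 Sample Complexity

Fix $K\ge3$, $0<a\le1/(4K)$ and $0<\epsilon\le1/40$. Let

$$X_t=g(H_t)+Y_t+\xi_t,$$

with independent $\mathcal N(0,\sigma^2I_d)$ noise, where $g$ and $\sigma\ge0$ are known. Let $\mathcal C_M$ be the class of additive models such that:

- $K_E\le M$, $K_R\le K$, and all signatures lie in $\mathbb Z^d$;
- $a/M\le p_e\le1/(aM)$ and $\nu_e(r)\ge a$ for all $e,r$;
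- for each $e$, the entries of $A^{(e)}$ that are at least $a$ form a strongly connected graph.

An estimator *succeeds* if it returns the exact set of rows, together with each row's transition matrix to within $\epsilon$ in every entry. Let $N_L(M)$ be the least number of independent fragments of length $L$ from which some estimator succeeds with probability at least $2/3$ throughout $\mathcal C_M$.

**Theorem 3 (Three sampling regimes).** *As $M\to\infty$, with constants depending only on $(K,a,\epsilon,d,\sigma)$,*

$$N_L(M)=\begin{cases}\infty,&L\le K,\\ e^{\Theta(M)},&K+1\le L\le2K-2,\\ \Theta(M\log M),&L\ge2K-1.\end{cases}$$

*The lower bounds persist if the chains must be stationary and aperiodic, with invertible transition matrices.*

*Proof sketch.* At length $K+1$, each subtraction multiplies the error by at most a constant. At length $2K-1$, nothing is subtracted. Below $2K-1$, mass can be passed along a ladder of overlapping rows so that only an exponentially small discrepancy remains at its two ends. Appendices D and E give the full proof.

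## 4 Conclusion

The fragment length needed to recover a persistent–recurrent hierarchy is set by the number of states and the interaction depth, however many environments there are. For additive signatures, identification begins at $K_R+1$ and efficient estimation at $2K_R-1$.

These are worst-case thresholds. Disjoint rows, dense transitions or informative initial histories can permit shorter fragments. Theorems 1 and 2 take Condition A as a hypothesis, and the upper bounds of Theorem 3 use a known drift, noise level and lattice. We do not address finite-sample recovery with unknown kernels.

# Appendix

## A Core Notation

The *length* of a word or walk is its number of letters. A word *contains* a set $B$ if every element of $B$ occurs in it.

A *weighted chain* consists of a finite state set $V$, positive masses $\pi(y)$ for $y\in V$, and an irreducible stochastic matrix $A$ on $V$. It gives a word $\gamma$ over $V$ the mass

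$$P(\gamma)=\pi(\gamma_1)\prod_{t\ge2}A_{\gamma_{t-1}\gamma_t},$$

and gives all other words mass zero.

Environment $e$ defines a weighted chain $P_e$ on $\mathcal Q_e$, with $\pi(\Delta_{e,r})=p_e\nu_e(r)$. By marginalization, the law of $Y_{1:L}$ determines $Q=\sum_eP_e$ on all words of length at most $L$.

The function $\ell(K,m)$ is nondecreasing in both arguments. Moreover, $\ell(K,1)=K$, and $\ell(K,2)=2K-2$ for $K\ge2$.

## B Related Work

**Switching models.** The hierarchy, its signatures and their translation structure are due to Anonymous (2027). Balsells-Rodas et al. (2024) prove linear independence of path components for Gaussian kernels with analytic moments and Gaussian initial laws. Later work treats several lags, recurrent switching and exponential families (Balsells-Rodas et al., 2026a; 2026b; Hulsman et al., 2026). Such results concern Condition A. They do not split the recovered path law into environments.

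**Mixtures of chains.** Gupta et al. (2016) and Spaeh & Tsourakakis (2023) recover mixtures from three-letter words. They require rank conditions and at least twice as many states as components. Here $K_E$ translates may occupy only $K_E+K_R-1$ signatures. For mixtures of hidden Markov models with common emissions, du Roy de Chaumaray et al. (2020) prove generic identifiability at lengths above $2K_E$. Unrestricted mixtures of i.i.d. sequences require length $2K_E-1$ (Vandermeulen & Scott, 2019). Kausik et al. (2023) use trajectories that are long relative to the mixing time.

**Borrowed tools.** Anchors come from topic modeling (Arora et al., 2012), and successive subtraction of recovered components appears in Halpern & Sontag (2013). Our anchored families are a positive-example form of recursive teaching (Zilles et al., 2011). Lemma C.1 is a subset version of the bound $\lfloor(K+1)^2/4\rfloor$ on shortest closed spanning walks (Chang & Tong, 2013). Appendix E.2 uses the classical construction of a second positive solution of a Jacobi recurrence (see Gesztesy & Zhao, 1993). Appendix D.2 uses a deconvolution kernel (Stefanski & Carroll, 1990).

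## C Proofs of Hierarchy Identification

**Proof roadmap.** We bound the length of walks through a given set, recover one chain from such walks, and then remove chains one at a time. In Section C.1, $B$ is a nonempty set with $|B|\le m$, and $\ell=\ell(K,m)$.

### C.1 Walks through an anchor set

**Lemma C.1 (Short walks).** *In a directed graph with at most $K$ vertices, suppose some walk contains $B$ and ends at $u$. Then some such walk has length at most $\ell$. The same holds for walks that start at $u$.*

*Proof.* Take a shortest such walk $\gamma$. We may assume it has at least two letters. Its first letter belongs to $B$ and occurs only once, since otherwise it could be deleted.

Let $v$ be a most frequent letter, occurring $k$ times. Consider consecutive occurrences of $v$, at positions $i<j$. Choose $i\le i'<j'\le j$ with $\gamma_{i'}=\gamma_{j'}$ and $j'-i'$ minimal. Then $\gamma_{i'},\dots,\gamma_{j'-1}$ are distinct. Deleting positions $i'+1,\dots,j'$ leaves a shorter walk that ends at $u$, so this walk misses an element of $B$. That element occurs exactly once in $\gamma$, strictly between $i$ and $j$.

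The $k-1$ gaps and the first letter thus give $k$ distinct elements of $B$ that occur once each. Hence $k\le m$, and the length of $\gamma$ is at most

$$k+(K-k)k=k(K+1-k)\le\ell.$$

Reversing all edges proves the last claim. □

**Lemma C.2 (Short exits).** *Let $B\subseteq V$ with $|V|=K$. Suppose a weighted chain gives positive mass to a word of length at most $\ell+1$ containing $B$, and its state set is not contained in $V$. Then it gives positive mass to a word of length at most $\ell+1$ containing $B$ and a letter outside $V$.*

*Proof.* If the given word leaves $V$, we are done. Otherwise, use irreducibility to extend it until it first leaves $V$, say along $u\to v$. Apply Lemma C.1 to the part ending at $u$, in the graph of positive transitions inside $V$. Then append $v$. □

**Lemma C.3 (Recovery of one chain).** *Two weighted chains on the same set $V\supseteq B$, with $|V|\le K$, are equal if they agree on all words of length at most $\ell+1$ that contain $B$.*

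*Proof.* Fix $u\in V$. Irreducibility and Lemma C.1 give a word $\gamma$ of positive mass and length at most $\ell$ that contains $B$ and ends at $u$. Then $A_{uv}=P(\gamma v)/P(\gamma)$ for every $v$, so the matrices agree. Next take such a word starting at $u$. Dividing its mass by its product of transition probabilities gives $\pi(u)$. □

### C.2 Separation of finitely many environments

Call a finite indexed family of sets *$m$-anchored* if every nonempty subfamily has a member with a nonempty subset $B$, $|B|\le m$, that is contained in no other member of that subfamily. We call $B$ an *anchor*. The members of such a family are necessarily distinct.

**Lemma C.4 (Existence of anchors).** *Under Assumption 1 with depth at most $q$, the rows are $q$-anchored.*

*Proof.* For a subfamily with one member, take any singleton. Otherwise, choose $e$ in the subfamily so that $(\Delta_{e,1},\dots,\Delta_{e,K_R})$ is lexicographically smallest, and put $B=\{\Delta_{e,j}:j\in J\}$.

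Any other member $e'$ first differs from $e$ at some $j\in J$, and there $\Delta_{e,j}\prec\Delta_{e',j}$. If $j>1$, we also have $\Delta_{e',j-1}=\Delta_{e,j-1}\prec\Delta_{e,j}$. Since row $e'$ is increasing, $\Delta_{e,j}\notin\mathcal Q_{e'}$. □

**Proposition C.5 (Unique decomposition).** *Consider two finite families of weighted chains whose state sets are $m$-anchored, with common sizes $K$ and $K'$ respectively. If their sums agree on all words of length at most $\ell(K,m)+1$, the families coincide.*

*Proof.* If one family is empty, one-letter words show that both are. Otherwise, choose a chain in the first family with state set $V$ and anchor $B$. Write $\ell=\ell(K,m)$. The first sum vanishes on words that contain $B$ and leave $V$. Lemma C.2 therefore gives:

(∗) If a chain in the second family gives positive mass to a word of length at most $\ell$ containing $B$, then its state set is contained in $V$.

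By Lemma C.1 and equality of the sums, such a chain exists. Hence $K'\le K$. Since $\ell(K',m)\le\ell$, we may exchange the families, which gives $K'=K$.

Now Lemma C.1 shows that (∗) applies to every chain in the second family whose state set contains $B$. Each of them has state set $V$, so there is exactly one. On words containing $B$, each sum therefore reduces to a single chain on $V$. These two chains are equal by Lemma C.3. Remove them and use induction. □

**Proof of Theorem 1(a), (b) and the last assertion.** Condition A equates the sums $Q$. By Lemma C.4 and Proposition C.5, the two models have the same weighted chains. Their number is $K_E$, their common size is $K_R$, and their total masses are the $p_e$. Sorting each state set recovers the shared numbering, and with it $\nu_e$ and $A^{(e)}$. This proves (a).

For (b), use kernels as letters, with one chain for each pair $(e,s)$ of positive probability. Given a subfamily, choose $e$ and an anchor $B\subseteq\mathcal Q_e$ by applying Lemma C.4 to the environments present. Choose any $s$ present with $e$, and lift $B$ to the kernels of $(e,s)$. If the state set of $(e',s')$ contains this lift, applying $\Gamma$ gives $e'=e$. A shared kernel then has the same state index in both chains, so injectivity gives $s'=s$. The kernel sets are thus $q$-anchored. Condition A⁺ and Proposition C.5 identify these chains, and $\Gamma$ groups them by environment.

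If all off-diagonal transitions are positive, every list of distinct states is a walk. The walks used in Lemmas C.2–C.3 and Proposition C.5 can then be written down directly, and the argument holds with $m+1$ in place of $\ell$. □

### C.3 Separation of arbitrary populations

**Proof of Theorem 2, sufficiency.** Write $K=K_R$, $\mathcal W=\{w_1,\dots,w_K\}$ and $\delta=w_K\ne0$. Primes refer to the second model. The signature laws agree, and we marginalize them to length $2K-1=\ell(K,2)+1$.

*Cardinality.* We have $w_r-w_{r'}\preceq\delta$, with equality only for $(r,r')=(K,1)$. So the first model almost surely has this property:

(†) If the word contains $y$ and $y+\delta$, then all its letters lie in $y+\mathcal W$.

By Lemma C.1, a pair at difference $\delta$ occurs with positive probability. In the second model, such a pair therefore has positive conditional probability for a $G'$-positive set of shifts. In particular $K'\ge2$. If $K'>K$, apply Lemma C.2 at each of these shifts, with $B=\{y,y+\delta\}$ and $V=y+\mathcal W$. It shows that (†) fails with positive probability, a contradiction. Hence $K'\le K$, and exchanging the models gives $K'=K$.

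*Template.* The largest value that $\max_tY_t-\min_tY_t$ takes with positive probability is $\delta$, so $\delta'=\delta$. When this value is attained, $\min_tY_t$ equals the shift. On that event the letters minus their minimum lie in $\mathcal W$, and by Lemma C.1 every element of $\mathcal W$ appears with positive probability. Thus $\mathcal W'=\mathcal W$.

*Population and transitions.* Let $\gamma$ be a word over $[K]$ of length at most $2K-1$ that contains $\{1,K\}$. Let $P_b(\gamma)$ be its probability under $(\nu_b,A^{(b)})$. For a Borel set $D$, consider the event that the signature word begins with $(y+w_{\gamma_t})_t$ for some $y\in D$. On this event the shift is $y$, so

$$\int_DP_b(\gamma)\,dG(b)=\int_DP'_b(\gamma)\,dG'(b).$$

Let $f,f'$ be the densities of $G,G'$ with respect to $G+G'$. There are finitely many $\gamma$. Hence, for almost every $b$, we have $f(b)P_b(\gamma)=f'(b)P'_b(\gamma)$ for all of them at once. Each chain gives positive mass to one of these words, so $f(b)>0$ exactly when $f'(b)>0$. Lemma C.3 then gives $A^{(b)}=A'^{(b)}$ and $f(b)\nu_b=f'(b)\nu'_b$. Summing over states gives $f(b)=f'(b)$. □

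## D Proofs of the Sample Complexity Upper Bounds

**Proof roadmap.** We make Lemma C.3 quantitative, deduce stability of the hierarchy, and estimate all word masses uniformly.

### D.1 Stability

Call a weighted chain of total mass $p$ *regular* if $\pi(y)\ge ap$ for all $y$ and its entries of size at least $a$ form a strongly connected graph. A *heavy word* is a walk in that graph. A heavy word of length $j$ has mass at least $pa^j$.

**Lemma D.1 (Stability of one chain).** *There are $c_0,C_0>0$, depending only on $(K,a)$, with the following property. Let $P,P'$ be weighted chains on $V$, with $|V|\le K$ and $P$ regular of total mass $p$. Let $\varnothing\ne B\subseteq V$, $|B|\le m\le2$ and $\ell=\ell(K,m)$. Suppose $|P-P'|\le\eta\le c_0p$ on words of length at most $\ell+1$ containing $B$. Then $\|A-A'\|_{\max}\le C_0\eta/p$, and $|P-P'|\le C_0\eta$ on all words of length at most $\ell+1$.*

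*Proof.* By Lemma C.1, there is a heavy word $\gamma$ of length at most $\ell$ that contains $B$ and ends at $u$. Then

$$P(\gamma)\,|A_{uv}-A'_{uv}|\le|P(\gamma v)-P'(\gamma v)|+A'_{uv}|P'(\gamma)-P(\gamma)|\le2\eta.$$

So $D:=\|A-A'\|_{\max}\le2\eta/(pa^\ell)$.

Let $\Pi(\gamma)$ and $\Pi'(\gamma)$ be the products of transition probabilities along a word. They differ by at most $\ell D$ on words of length at most $\ell+1$. Take a heavy word $\gamma$ of length at most $\ell$ that contains $B$ and starts at $u$. If $c_0\le a^{2\ell}/(4\ell)$, then $\Pi'(\gamma)\ge a^\ell/2$. Also

$$|\pi(u)-\pi'(u)|\,\Pi'(\gamma)\le\eta+p\ell D.$$

Hence $|\pi(u)-\pi'(u)|=O(\eta)$. Every word of length at most $\ell+1$ that starts at $u$ now satisfies $|P-P'|\le|\pi(u)-\pi'(u)|+p\ell D=O(\eta)$. □

**Lemma D.2 (Stability of the hierarchy).** *There are $c\in(0,1)$ and $C>1$, depending only on $(K,a,\epsilon)$, with the following property. Two models in $\mathcal C_M$ have the same rows, and matrices within $\epsilon$ in every entry, if $|Q-Q'|\le\eta$ on all words of length at most $L$, where either*

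*(i) $L=2K-1$ and $\eta=c/M$, or*

*(ii) $L=K+1$ and $\eta=C^{-M}$.*

*Proof.* Choose $c<\min\{a^{2K-1},c_0a,\epsilon a/C_0\}$. A heavy word of length at most $2K-2$ has mass greater than $c/M$. So whenever the two sums differ by at most $c/M$ on it, it has positive mass in both.

(i) Let $\delta,\delta'$ be the differences between the largest and smallest template points in the two models. A heavy word through both ends of a row gives $\delta\preceq\delta'$, and symmetry gives $\delta=\delta'$. In either model, a row that contains $B=\{y,y+\delta\}$ has minimum $y$, so at most one row contains $B$.

Take a row of either model, with ends $B$. Each of its letters lies on a heavy word of length at most $2K-2$ containing $B$. The other model therefore has a row containing this one, and by symmetry the two rows are equal. Apply Lemma D.1 with $m=2$.

(ii) Take $C=2(1+C_0)/c$, so that $(1+C_0)^M\eta\le c/M$. Suppose that $i$ pairs of chains have been matched and removed, and that the remaining sums differ by at most $(1+C_0)^i\eta$.

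If any chain remains, let $y$ be the smallest letter in a remaining row of either model. In each model at most one remaining row contains $y$, because $y$ would be its minimum. Heavy words of length at most $K$ starting at $y$ show that both models have such a row and that these rows coincide. Lemma D.1 with $B=\{y\}$ and $m=1$ puts their matrices within $\epsilon$. After their removal, the sums differ by at most $(1+C_0)^{i+1}\eta$. The process ends within $M$ steps. □

### D.2 Estimation of word masses

**Lemma D.3 (Uniform estimation).** *Let $L\le2K-1$, $M\ge2$ and $0<\tau\le1/M$. From $N=O\bigl(\log M/(M\tau^2)\bigr)$ fragments one can construct $\widehat Q$ such that, with probability at least $2/3$, $|\widehat Q-Q|\le\tau$ on all words over $\mathbb Z^d$ of length at most $L$.*

*Proof.* Define the real function and the constant

$$\psi(x)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}e^{i\langle\omega,x\rangle+\sigma^2|\omega|^2/2}\,d\omega,\qquad\beta=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}e^{\sigma^2|\omega|^2}\,d\omega\ge1.$$

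For $z\in\mathbb Z^d$ we have $\mathbb E\psi(z+\xi_t)=\mathbf 1\{z=0\}$. Parseval's identity gives $\sum_{z\in\mathbb Z^d}\psi(x-z)^2=\beta$ for every $x$.

For a word $\gamma$ of length $j\le L$, put

$$Z_\gamma=\prod_{t\le j}\psi\bigl(X_t-g(H_t)-\gamma_t\bigr),$$

and let $\widehat Q(\gamma)$ be its sample mean. Then $\mathbb EZ_\gamma=Q(\gamma)$ and $|Z_\gamma|\le\beta^{L/2}$. The second moments $v_\gamma=\mathbb EZ_\gamma^2$ satisfy $\sum_\gamma v_\gamma\le L\beta^L$. A letter lies in at most $K$ translates, so $Q(y)\le K/(aM)$. Therefore

$$v_\gamma\le\beta^{j-1}\sum_yQ(y)\,\mathbb E\psi(y+\xi_1-\gamma_1)^2\le\frac{K\beta^L}{aM}=:v.$$

Set $\lambda=\tau/(2v)$ and $x=N\lambda\tau$. Then $\lambda|Z_\gamma-Q(\gamma)|\le1$ and $N\lambda^2v=x/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathbb E\cosh\bigl(\lambda N(\widehat Q-Q)(\gamma)\bigr)-1\le e^{N\lambda^2v_\gamma}-1\le N\lambda^2v_\gamma\,e^{x/2}.$$

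Markov's inequality and a sum over $\gamma$ give

$$P\Bigl(\sup_\gamma|\widehat Q-Q|(\gamma)>\tau\Bigr)\le\frac{L\beta^L}{v}\cdot\frac{(x/2)e^{x/2}}{\cosh x-1}\le M\,\frac{(x/2)e^{x/2}}{\cosh x-1}.$$

This is at most $1/3$ once $x=N\tau^2/(2v)$ exceeds a constant multiple of $\log M$. □

**Proof of Theorem 3, upper bounds.** Truncate the fragments to length $K+1$ or $2K-1$, and take the corresponding $\eta$ from Lemma D.2. The functions $Q$ are finitely supported on a countable set, so we can fix a sequence of models in $\mathcal C_M$ whose word masses are dense in the supremum norm. Return the first model within $2\eta/3$ of $\widehat Q$.

On the event of Lemma D.3 with $\tau=\eta/3$, such a model exists and is within $\eta$ of the truth. By Lemma D.2 the estimator succeeds. It uses $e^{O(M)}$ fragments at length $K+1$, and $O(M\log M)$ at length $2K-1$. □

## E Length Boundaries and Counterexamples

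All chains below are stationary and have integer signatures, placed on one coordinate axis when $d>1$. We attach the same kernel to each signature in both models, for example $\mathcal N(y,1)$ with $\Gamma$ the mean. Any initial history has a common law and is independent of the latent variables. The total variation distance between fragment laws is then at most that between signature laws.

| Construction | Length | Consequence |
|---|---|---|
| Two translates with a shared cycle | $K$ | Theorem 1 is sharp for $q=1$ |
| One path with $k$ exits | $k(K+1-k)$ | Theorem 1 is sharp for every $q$ |
| Infinite ladder | $2K-2$ | Theorem 2 is sharp |
| Truncated ladder | $2K-2$ | Exponential sample complexity |

### E.1 Finite-population boundaries

**Counterexample 1 (A shared cycle).** Let $K\ge2$, and take the rows $\{0,\dots,K-1\}$ and $\{1,\dots,K\}$. Their private states are $x_0=0$ and $x_1=K$. Environment $e\in\{0,1\}$ moves deterministically along

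$$x_e\to1\to\dots\to K-1.$$

From $K-1$ it moves to $1$ with probability $s_e/(1+s_e)$, and otherwise to $x_e$. Give mass $1$ to $x_e$ and mass $1+s_e$ to each shared state. These masses are invariant.

A word of length $K$ that starts at $x_e$ is forced, and has mass $1$. A word that starts at a shared state $j$ makes exactly one random choice. If it moves to $x_e$, it has mass $1$. Otherwise it is $(j,\dots,K-1,1,\dots,j)$ and has mass $s_e$.

The pooled masses, and hence their normalizing constant, depend only on $s_0+s_1$. The choices $(s_0,s_1)=(1,3)$ and $(2,2)$ therefore have the same law at length $K$. Yet the transition $K-1\to1$ in environment $0$ has probability $1/2$ in one model and $2/3$ in the other.

Each chain has cycles of lengths $K-1$ and $K$, so it is aperiodic. The only permutation supported by its matrix is the $K$-cycle, so the matrix is invertible.

**Lap chains.** Fix a path of $K-k\ge1$ states and $k$ further states, called exits. A *lap chain* traverses the path, picks an exit according to a positive probability vector $\alpha$, and returns to the start of the path. A lap has $K+1-k$ letters. In stationarity the phase is uniform, and the exits are i.i.d. and independent of the phase. A word of length $k(K+1-k)$ shows exactly $k$ exits.

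**Counterexample 2 (Several exits).** Let $2\le k\le K-1$, and fix one path of negative integers. For each $k$-subset $I\subseteq[n]$, take a lap chain with exits $I$, exit law $\alpha_I$ and weight $p_I$. The sorted rows differ only in their last $k$ positions, so the depth is at most $k$.

The law at length $k(K+1-k)$ depends only on the symmetric tensor $\sum_Ip_I\alpha_I^{\otimes k}$. This tensor lies in a space of dimension $\binom{n+k-1}{k}$. The parameters $(p_I\alpha_{I,i})_{i\in I}$ range over an open simplex of dimension $k\binom nk-1$.

Since $\binom{n+k-1}{k}/\binom nk\to1$ and $k\ge2$, the simplex has larger dimension for large $n$. By invariance of domain, a continuous map from an open subset of Euclidean space to a space of smaller dimension is not injective. So two different parameter values, with the same rows, give the same law.

**Proof of Theorem 1(c).** The maximum defining $\ell(K,q)$ is attained at $k=\min\{q,\lceil K/2\rceil\}$. If $k=1$, use Counterexample 1. Otherwise $2\le k\le K-1$, and Counterexample 2 applies. □

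### E.2 The infinite-population boundary

**Ladder construction.** Let $K\ge3$. For $b\in\mathbb Z$, take the lap chain with path $b+1,\dots,b+K-2$ and exits $b$ and $b+K-1$. Its row is $b+\{0,\dots,K-1\}$. For positive numbers $c_b$ and $\rho_b$, give it weight $c_b(1+\rho_b)^2/\rho_b$, and let it choose exit $b$ with probability $\rho_b/(1+\rho_b)$.

A word of length $2K-2$ shows two exits. Let $U_b$ be the law of a word of this length that runs around the cycle $(b,\dots,b+K-2)$ from a uniform starting point. Given two lower exits, the word has law $U_b$. Given two upper exits, it has law $U_{b+1}$. Given one of each, it has a law $U_b^{\rm mix}$ that does not depend on $\rho_b$. The unnormalized pooled law is therefore

$$\sum_bc_b\bigl(\rho_bU_b+\rho_b^{-1}U_{b+1}+2U_b^{\rm mix}\bigr).\tag{1}$$

We use either $c_b=2^{-|b|}$ or $c_b=1$. Define

$$f_b=2^{|b|},\qquad\chi_b=1+\sum_{j<b}\frac1{c_jf_jf_{j+1}},\qquad\rho_b=\frac{f_{b+1}}{f_b},\qquad\rho'_b=\rho_b\,\frac{\chi_{b+1}}{\chi_b}.$$

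The series converges because $f_jf_{j+1}=2^{|2j+1|}$. Substitution gives

$$c_b(\rho'_b-\rho_b)=\frac1{f_b^2\chi_b},\qquad c_{b-1}\Bigl(\frac1{\rho'_{b-1}}-\frac1{\rho_{b-1}}\Bigr)=-\frac1{f_b^2\chi_b}.\tag{2}$$

So when $\rho$ is replaced by $\rho'$, the two changes to the coefficient of $U_b$ in (1) cancel.

**Proof of Theorem 2, sharpness.** For $K=2$, use Counterexample 1. For $K\ge3$, take $c_b=2^{-|b|}$ on all of $\mathbb Z$. The total weight is finite because $\rho_b\in\{1/2,2\}$. By (2), $\rho$ and $\rho'$ give the same measure (1), and hence the same normalized law. But $\rho'_b>\rho_b$, so the transition matrices differ in every environment. □

### E.3 Sample complexity boundaries

**Proof of Theorem 3, lower bounds.**

*Lengths $L\le K$.* Give the pair of environments in Counterexample 1 total weight $2/M$. Add $M-2$ further translates, each of weight $1/M$ and identical in both models, using the chain of environment $0$ with $s_0=1$. All weights lie in $[2/(3M),2/M]$. Initial probabilities are at least $1/(4K-3)$, and positive transitions are at least $1/4$. So both models lie in $\mathcal C_M$. Their fragment laws agree, while one transition differs by $1/6>2\epsilon$. Hence $N_L(M)=\infty$.

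*Lengths $L\le2K-2$.* Use the ladder with $c_b=1$, restricted to $-n\le b<n$, where $n=\lfloor M/2\rfloor$. Since $1\le\chi_{b+1}/\chi_b\le3/2$, both $\rho_b$ and $\rho'_b$ lie in $[1/2,3]$. Exit probabilities are thus at least $1/4$, and stationary probabilities are at least $1/(4(K-1))$. The unnormalized weights lie in $[4,16/3]$. So both normalized models belong to $\mathcal C_M$.

Here $\chi_0=5/3$ and $\chi_1=13/6$, which gives $\rho_0=2$ and $\rho'_0=13/5$. The corresponding exit probabilities are $2/3$ and $13/18$. They differ by $1/18>2\epsilon$, so no output succeeds for both models.

By (2), the two measures (1) differ only in the coefficients of $U_{-n}$ and $U_n$, each by at most $4^{-n}$. Both have total mass at least $8$. After normalization, their total variation distance is at most $4^{-n}/4\le2^{-M-1}$.

Now replace every matrix $A$ by $(1-t)A+tI$, for a sufficiently small $t>0$. This keeps the stationary laws and makes the matrices aperiodic and invertible. By continuity, the models stay in $\mathcal C_M$, the gap stays above $2\epsilon$, and the distance stays at most $2^{-M}$.

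Success with probability $2/3$ under both models forces the laws of $N$ fragments to be at distance at least $1/3$. That distance is at most $N2^{-M}$. Thus $N_L(M)\ge2^M/3$.

*All lengths.* Take $M$ translates with equal weights and uniform initial laws. Let $U$ be the $K\times K$ matrix with all entries $1/K$. Assign to each environment, by an independent fair coin, one of the matrices

$$\tfrac14I+\tfrac34U,\qquad\tfrac34I+\tfrac14U.$$

Both are invertible, with entries at least $1/(4K)$. Their diagonal entries differ by at least $1/3>2\epsilon$.

If $N\le\frac12M\log M$, the coupon collector theorem shows that, with probability tending to one, some environment supplies no fragment. Its coin is then independent of the data, even given the environment labels of all fragments. The average success probability is at most $1/2+o(1)$. Hence $N_L(M)\ge\frac12M\log M$ for all large $M$, uniformly in $L$. □
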